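# A SHORT CONVERGENCE PROOF FOR THE REGULARIZED FLETCHER–REEVES DIFFERENTIAL EQUATION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajba proved that two Tikhonov-regularized continuous versions of the Fletcher–Reeves iteration converge, under conditions on their coefficients, to the minimal norm minimizer of a smooth convex function. We give a short, self-contained proof of both results. It uses one energy computation and an elementary inequality for a shifted objective function, and it never refers to the minimizers of the regularized problems. Only a subset of the original hypotheses is needed. In particular, the regularization parameter need not be convex or slowly varying.

*Mathematics Subject Classification.* 90C25, 65K05, 34D05.
*Key words and phrases.* Fletcher–Reeves iteration; Tikhonov regularization; minimal norm solution; Lyapunov function.

## 1. Introduction

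Let $f:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, with a gradient that is Lipschitz continuous on bounded sets. Throughout the article we assume that the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

has a solution. We write $f_*$ for the optimal value and $X_*$ for the solution set. Being closed and convex, $X_*$ has a unique element $x_*$ of minimal norm.

Hajba [6] studied two second-order systems derived from the Fletcher–Reeves iteration [5], in which $f$ is replaced by

$$F(x,t)=f(x)+\tfrac12\lambda(t)\|x\|^2,\qquad \lambda(t)\to0 . \tag{1.2}$$

His main results [6, Propositions 3.2 and 3.3] give conditions on the coefficients under which every trajectory tends to $x_*$. His proofs, the only ones known to us, compare $x(t)$ with the minimizer of $F(\cdot,\tau)$ at a later time $\tau$. This requires a differential inequality in two time variables, Tikhonov's convergence theorem, and conditions ensuring that the regularized minimizer moves slowly.

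For related systems it is known that one can compare $x(t)$ directly with $x_*$. Attouch and Czarnecki [1] treated the heavy ball with constant friction; see also [3]. Cominetti, Peypouquet and Sorin [4] gave a very short argument for the first-order subgradient flow, and their scheme is our starting point. More recent work on second-order systems includes [7, 8, 9]. There the friction is a power of $t$ or a multiple of $\sqrt{\lambda}$, so these papers do not cover Hajba's coefficients. Among them, the closest in method is that of Li, He and Xiao [8].

Our simplification rests on one observation. For fixed $\varepsilon>0$ and large $t$, the function $F(\cdot,t)-F(x_*,t)+\varepsilon\lambda(t)$ is nonnegative on the whole space. With this function, each of Hajba's propositions reduces to one linear differential inequality. Propositions 3.2 and 3.3 below have the conclusions of the propositions with the same numbers in [6], under fewer hypotheses. Apart from elementary calculus and convexity, we use only the standard existence, uniqueness and continuation theorem for ordinary differential equations.

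## 2. Second-order models and their common energy

As in [6], a model is called *minimizing* if $f(x(t))\to f_*$ along its trajectories. The limit of a trajectory is *stationary in limit* if $\dot x(t)$ and $\ddot x(t)$ tend to zero. We obtain convergence from the following form of Gronwall's inequality.

**Lemma 2.1.** *Let $k,\eta>0$, and let $w\ge0$ be continuous with $\int_T^\infty w=\infty$. If a differentiable function $V$ satisfies $\dot V\le w\,(\eta-kV)$ on $[T,\infty)$, then $\limsup_{t\to\infty}V(t)\le\eta/k$.*

*Proof.* The function $(V(t)-\eta/k)\exp\big(k\int_T^t w\big)$ is nonincreasing, and its second factor tends to infinity. □

We make the following standing assumption on $[t_0,\infty)$.

**(H)** The function $\alpha$ is positive, bounded and $C^1$; $\beta$ is continuous; and $\lambda$ is positive and continuous, with $\lambda(t)\to0$.

Put $\gamma=-\beta-\dot\alpha/\alpha$, and let $\nabla F$ denote the gradient in the space variable. The *regularized general model* (RG-FR) is

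$$\dot x=\alpha p,\qquad \dot p=-\nabla F(x+\alpha p,t)+\beta p, \tag{2.1}$$

or equivalently

$$\ddot x+\gamma\dot x+\alpha\nabla F(x+\dot x,t)=0. \tag{2.2}$$

The *regularized simplified model* (RS-FR) is

$$\dot x=\alpha p,\qquad \dot p=-\nabla F(x,t)+\beta p, \tag{2.3}$$

or equivalently

$$\ddot x+\gamma\dot x+\alpha\nabla F(x,t)=0. \tag{2.4}$$

The right-hand sides of (2.1) and (2.3) are continuous, and locally Lipschitz in $(x,p)$. Every initial value at $t_0$ therefore determines a unique maximal solution. This solution is global if it stays bounded on bounded time intervals.

We shall write both models in the form

$$\dot u=a(t)v,\qquad \dot v=-a(t)\big(c(t)+1\big)v-g(t), \tag{2.5}$$

so that one computation serves for both.

**Lemma 2.2.** *Suppose that (2.5) holds on an interval on which $c$ is $C^1$ and nonincreasing, with $0<m\le c\le M$. Then*

$$E=\tfrac12\|u+v\|^2+\tfrac12c\|u\|^2$$

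*satisfies*

$$\dot E\le-ac\|v\|^2-\langle g,u+v\rangle, \tag{2.6}$$

$$E\le(M+1)\big(\|v\|^2+\min\{\|u\|^2,\|u+v\|^2\}\big). \tag{2.7}$$

*Moreover, $E\to0$ implies $u\to0$ and $v\to0$.*

*Proof.* Since $\dot u+\dot v=-acv-g$, we have

$$\dot E=-\langle acv+g,u+v\rangle+ac\langle u,v\rangle+\tfrac12\dot c\|u\|^2,$$

which gives (2.6). For (2.7), insert either $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ or $\|u\|^2\le2\|u+v\|^2+2\|v\|^2$ in the definition of $E$. The last assertion follows from $c\ge m$. □

## 3. Convergence theorems for the regularized models

For $\varepsilon>0$ define

$$q(y)=\tfrac12\|y\|^2-\tfrac12\|x_*\|^2+\varepsilon,\qquad G(y,t)=f(y)-f_*+\lambda(t)q(y).$$

Thus $G(y,t)=F(y,t)-F(x_*,t)+\varepsilon\lambda(t)$, and $\nabla G=\nabla F$. Convexity gives $\langle\nabla f(y),y-x_*\rangle\ge f(y)-f_*$. Also $\langle y,y-x_*\rangle=q(y)-\varepsilon+\frac12\|y-x_*\|^2$. Hence, for all $y$ and $t$,

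$$\langle\nabla F(y,t),y-x_*\rangle\ge G(y,t)+\tfrac12\lambda\|y-x_*\|^2-\varepsilon\lambda. \tag{3.1}$$

The next lemma is the only place where the minimality of $\|x_*\|$ is used.

**Lemma 3.1.** *Assume (H). For each $\varepsilon>0$ there are $T\ge t_0$ and $C\ge0$ such that*

$$G(y,t)\ge0\quad\text{and}\quad -q(y)\le C\,G(y,t)\qquad\text{for all }y\in\mathbb R^n,\ t\ge T.$$

*Proof.* Both inequalities are clear where $q>0$. The remaining set $K=\{q\le0\}$ is compact, possibly empty. It does not meet $X_*$, because $q\ge\varepsilon$ on $X_*$. So there is $\delta>0$ with $f-f_*\ge2\delta$ on $K$.

Put $R=\frac12\|x_*\|^2$, so that $-q\le R$, and choose $T$ with $\lambda(t)R\le\delta$ for $t\ge T$. For such $t$ we have $G\ge\delta$ on $K$, and we may take $C=R/\delta$. □

### 3.1. The general model

**Proposition 3.2.** *Let $f$ be as in Section 1, let (H) hold, and suppose that*

1. *$\gamma$ is $C^1$ and nonincreasing on $[t_0,\infty)$, with $\inf\gamma>1$;*
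2. *$\int_{t_0}^\infty\alpha\lambda\,dt=\infty$.*

*Then, for every initial value,*

1. *the RG-FR model has a unique solution on $[t_0,\infty)$;*
2. *$f(x(t))\to f_*$;*
3. *$x(t)\to x_*$;*
4. *$\dot x(t)=\alpha(t)p(t)\to0$;*
5. *$\ddot x(t)\to0$, so $x_*$ is stationary in limit.*

*Proof.* Equation (2.2) has the form (2.5) with

$$u=x-x_*,\quad v=\dot x,\quad a=1,\quad c=\gamma-1,\quad g=\alpha\nabla F(x+v,t).$$

Lemma 2.2 applies with $m=\inf\gamma-1$ and $M=\gamma(t_0)-1$. Fix $\varepsilon>0$. Combining (2.6) with (3.1) at $y=x+v$ gives

$$\dot E\le-m\|v\|^2-\tfrac12\alpha\lambda\|u+v\|^2+\alpha\big(\varepsilon\lambda-G(x+v,t)\big). \tag{3.2}$$

By the definition of $G$, we always have $\varepsilon\lambda-G\le\frac12\lambda\|x_*\|^2$. Thus $\dot E\le\frac12\alpha\lambda\|x_*\|^2$. It follows that $x$ and $p=v/\alpha$ are bounded on bounded intervals, so the solution is global.

For large $t$, Lemma 3.1 allows us to drop $G$ from (3.2). By (2.7),

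$$\dot E\le\alpha\lambda\,(\varepsilon-kE),\qquad k=\frac1{M+1}\min\Big\{\frac12,\ \frac m{\sup\alpha\lambda}\Big\}>0.$$

Lemma 2.1 gives $\limsup E\le\varepsilon/k$. Neither $E$ nor $k$ depends on $\varepsilon$, so $E\to0$. Hence $x\to x_*$, $\dot x\to0$ and $f(x)\to f_*$. Finally, (2.2) gives $\ddot x\to0$, because $\alpha$ and $\gamma$ are bounded, $\lambda\to0$ and $\nabla f(x_*)=0$. □

### 3.2. The simplified model

Here the gradient is evaluated at $x$, so (3.1) controls only the part $\langle g,u\rangle$ of the last term in (2.6). We cancel the other part by adding a multiple of $G$ to the energy.

**Proposition 3.3.** *Let $f$ be as in Section 1, let (H) hold, and suppose that*

1. *$\beta$ is negative, bounded and $C^1$, and $\dot\alpha/\alpha$ is bounded;*
2. *$\lambda$ is $C^1$ and nonincreasing, with $\int_{t_0}^\infty\lambda\,dt=\infty$;*
3. *on some half-line $[t_1,\infty)$ the function $\beta/\alpha$ is nondecreasing, and*

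$$\alpha+\beta\le-\frac\lambda2,\qquad \frac{\dot\alpha}\alpha+\frac\alpha2\ge\frac\lambda4. \tag{3.3}$$

*Then, for every initial value,*

1. *the RS-FR model has a unique solution on $[t_0,\infty)$;*
2. *$f(x(t))\to f_*$;*
3. *$x(t)\to x_*$;*
4. *$p(t)\to0$ and $\dot x(t)\to0$;*
5. *$\ddot x(t)\to0$, so $x_*$ is stationary in limit.*

*Proof.* Both summands of $H=(F(x,t)-f_*)/\alpha+\frac12\|p\|^2$ are nonnegative, and

$$\dot H=-\frac{\dot\alpha}{\alpha^2}\big(F(x,t)-f_*\big)+\frac{\dot\lambda}{2\alpha}\|x\|^2+\beta\|p\|^2\le\Big|\frac{\dot\alpha}\alpha\Big|H .$$

So $p$, and with it $x$, is bounded on bounded intervals. The solution is therefore global.

System (2.3) has the form (2.5) with

$$u=x-x_*,\quad v=2p,\quad a=\frac\alpha2,\quad c=-\frac{2\beta}\alpha-1,\quad g=2\nabla F(x,t).$$

On $[t_1,\infty)$, hypothesis 3 shows that $c$ is nonincreasing, that $1\le c\le M:=c(t_1)$, and that $ac=-\beta-\alpha/2\ge\lambda/2$.

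Fix $\varepsilon>0$, take $T$ and $C$ from Lemma 3.1, and let $t\ge\max\{T,t_1\}$. Put

$$P=\frac4\alpha\,G(x,t)\ge0.$$

Combining (2.6) with (3.1) at $y=x$ gives

$$\dot E\le-\frac\lambda2\|v\|^2-\lambda\|u\|^2-\frac\alpha2P+2\varepsilon\lambda-\langle g,v\rangle .$$

Since $\dot\lambda\le0$ and $-q\le CG$, we also have

$$\dot P=\langle g,v\rangle-\frac{\dot\alpha}\alpha P+\frac4\alpha\dot\lambda\,q(x)\le\langle g,v\rangle-\frac{\dot\alpha}\alpha P-C\dot\lambda P .$$

Add these two inequalities, and put $V=E+P$ and $k=\frac1{2(M+1)}\le\frac14$. By (3.3) and (2.7),

$$\dot V\le-\frac\lambda2\big(\|u\|^2+\|v\|^2\big)-\frac\lambda4P+2\varepsilon\lambda-C\dot\lambda P\le\lambda(2\varepsilon-kV)-C\dot\lambda V .$$

The integrating factor $e^{C\lambda}$ removes the last term. This factor tends to $1$, so $W=e^{C\lambda}V$ satisfies

$$\dot W\le\lambda\big(2\varepsilon e^{C\lambda}-kW\big)\le\lambda(3\varepsilon-kW)$$

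for large $t$. As $E\le W$, Lemma 2.1 gives $\limsup E\le3\varepsilon/k$.

Again $E$ and $k$ do not depend on $\varepsilon$, so $E\to0$. Hence $x\to x_*$, $p\to0$, $\dot x=\alpha p\to0$ and $f(x)\to f_*$. Hypothesis 1 makes $\gamma$ bounded, so (2.4) gives $\ddot x\to0$. □

## 4. Analysis and comparison of the results

### 4.1. Admissible parameters

Every hypothesis above is contained in those of the corresponding proposition of [6]. For the general model, the continuity of $\beta$ follows there from $\beta=-\gamma-\dot\alpha/\alpha$. The following assumptions of [6] were not used.

(A) For the RG-FR model: the sign and boundedness of $\beta$; the differentiability, monotonicity and convexity of $\lambda$; the monotonicity of $\alpha\lambda$; and the four limits

$$\dot\lambda\to0,\qquad \frac{\dot\alpha}{\alpha^2\lambda}\to0,\qquad \frac{\dot\lambda}{\alpha\lambda^2}\to0,\qquad \frac{\dot\lambda}{\alpha^2\lambda}\to0 .$$

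(B) For the RS-FR model: the convexity of $\lambda$, and the limits $\dot\lambda\to0$ and $\dot\lambda/\lambda^2\to0$.

For example, $\alpha=1$, $\beta=-2$ and $\lambda(t)=1/(1+t)$ on $[0,\infty)$ are admissible in both propositions. This choice is excluded in [6], since $\dot\lambda/\lambda^2=-1$.

The divergence of the integrals cannot be omitted. Take $n=1$, $f=0$, $\alpha=1$ and $\beta=-2$. Then $x(t)=1+e^{-t}$ solves (2.2) with $\lambda=e^{-t}$, and it solves (2.4) with $\lambda=1/(1+e^t)$. All other hypotheses of our propositions hold, but $x(t)\to1$ while $x_*=0$.

### 4.2. Comparison with earlier proofs

Energies of the type $E$ and $E+P$ are standard. In the general model, $E$ is Hajba's Lyapunov-like function with one summand deleted and the centre moved to $x_*$. Three parts of the argument in [6] are no longer needed:

- The regularized minimizers, their boundedness and Tikhonov's theorem are replaced by the positivity of $f-f_*$ on one compact ball.
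- The two-time lemma, proved by induction and repeated use of l'Hospital's rule, is replaced by the one-line Lemma 2.1. The estimates comparing $F(\cdot,t)$ with $F(\cdot,\tau)$ disappear with it.
- The two separate computations for the quadratic terms, and the case distinction for the simplified model, are replaced by Lemma 2.2.

The combination of the fixed centre $x_*$, inequality (3.1) and Gronwall's inequality is taken from the first-order argument of [4]. There the lower bound for $F(\cdot,t)-F(x_*,t)$ comes from the convergence of the regularized minimizers. Lemma 3.1 gives the bound directly. It also provides an explicit nonnegative function that can be placed in the energy and differentiated, which is what the simplified model requires.

The proof in [8], for power coefficients, also avoids the regularized minimizers. It has three stages. A first differential inequality gives boundedness and convergence of the values. A cluster point argument along the trajectory follows. A second differential inequality, for a shifted energy, then gives convergence. Lemma 3.1 holds at every point of the space and needs no information about the trajectory, so our convergence argument has only the last stage.

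The compactness fact behind Lemma 3.1 is not new. Versions of it along minimizing trajectories and sequences appear in [8, proof of Theorem 3.3] and [10, Lemma 2.4]. Separating the inside of the ball of radius $\|x_*\|$ from its outside is also a familiar device; see [2, Theorem 4.4]. Our contribution is to use these ideas in the pointwise form of Lemma 3.1, with a fixed $\varepsilon$. The second inequality of that lemma is what removes the rate condition on $\dot\lambda$ in the simplified model.

### 4.3. Comparison with the heavy ball with friction

Hajba points out that, for constant coefficients, his result [6, Corollary 4.1] is weaker than those of [1, 3]. It requires $\gamma>1$, convexity of $\lambda$ and $\dot\lambda/\lambda^2\to0$. Proposition 3.3 removes all three restrictions, and so recovers in $\mathbb R^n$ the following theorem of Attouch and Czarnecki.

**Corollary 4.1.** *Let $f$ be as in Section 1 and let $\gamma>0$ be constant. Let $\lambda$ be positive, $C^1$ and nonincreasing, with $\lambda\to0$ and $\int_{t_0}^\infty\lambda\,dt=\infty$. Then every initial value determines a unique solution on $[t_0,\infty)$ of*

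$$\ddot x+\gamma\dot x+\nabla f(x)+\lambda(t)x=0,$$

*and $x\to x_*$, $f(x)\to f_*$, $\dot x\to0$ and $\ddot x\to0$.*

*Proof.* Put $\sigma=2/\gamma$ and $z(s)=x(\sigma s)$. The equation for $z$ is (2.4) with $\alpha=1$, $\beta=-2$, objective $\sigma^2f$ and regularization parameter $\sigma^2\lambda(\sigma s)$. Both inequalities in (3.3) hold as soon as this parameter is at most $2$. The other hypotheses of Proposition 3.3 are immediate. □
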